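# Constant-Factor Promotion Planning for Substitutes with Common Seasonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Substitutable items gain from being promoted together, but business rules give each item its own promotion budget and minimum spacing. We ask how much of the optimal *lift*, the profit that promotions add, can be guaranteed under these rules. We consider substitutes with additive cross-item effects, arbitrary price ladders, and postpromotion dips that end within the no-touch period. Category-wide caps on promotions are excluded. Without seasonality, the worst-case integrality gap of the natural linear programming relaxation is exactly $\ln 4$. When the weekly lift functions are proportional to one another, a polynomial-time rounding scheme obtains $1/12$ of the optimal lift, whatever the number of items, the horizon, and the strength of cannibalization. With $R$ groups of such weeks, the best possible factor is $\Theta(R)$ unless P = NP. When items agree only on the ranking of the $T$ weeks, the worst-case gap lies between $\Omega(\log^* T)$ and $O(\sqrt{\log\log T})$. For two prices and time-invariant demand, we also obtain a constant factor under fading multiplicative dips of any length, given sign conditions and a fixed bound below one on the share of a profitable promotion's gain that its dip takes back.

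**Keywords:** promotions • business rules • supermodularity • integrality gap • approximation algorithms

## 1. Introduction

A promotion on one brand of coffee takes sales from its competitors. This cannibalization costs less when the competitors are also discounted, because the lost sales then carry a lower margin. A category manager therefore has a reason to synchronize promotions. Business rules work against this: one brand may be promoted every third week, another every fifth week, and a third only twice a year.

Cohen, Kalas, and Perakis (2021), henceforth CKP, formulate this decision as the multi-item promotion optimization problem (Multi-POP). They approximate it by an integer program with pairwise terms, called *App*(2). Its linear programming (LP) relaxation is integral for substitutes with two prices and no business rules. CKP also report that it remained integral on 10,000 random instances with per-item rules. To our knowledge, no constant-factor guarantee has been published for the relaxation, or for any polynomial-time method, under those rules.

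This paper gives such guarantees. We state them for the *lift* of a plan, which is its profit minus the profit of never promoting. A bound on total profit can be met by a plan that does nothing. A bound on the lift requires a share of the value of promoting, even when that value is a small difference between large gains and large cannibalization losses. The attainable share turns out to depend on how far the items agree about which weeks are good.

### 1.1. Contributions

All results concern substitutes with additive cross-item effects, per-item budgets and no-touch rules, and no category-wide cap. Except in the last result below, price ladders are arbitrary and dips end within the no-touch period.

- **We determine the integrality gap without seasonality.** It is exactly $\ln 4$, so some feasible plan always earns 72% of the LP lift. One explicit calendar, built without demand data, earns at least $2/3$. Its guarantee tends to $1/\ln 4$ as the number of promotions allowed for every item grows (Theorem 1).
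- **We give a constant-factor algorithm under a common seasonal index.** It earns $1/12$ of the LP lift, however sharply the index varies (Theorem 2).
- **We locate the limits of these guarantees.** With $R$ groups of weeks, each with a common index, the best polynomial-time factor is $\Theta(R)$ unless P = NP. Even without seasonality, an approximation scheme would imply P = NP (Theorem 5). Under a common ranking of the weeks, the gap is unbounded but only $O(\sqrt{\log\log T})$ (Theorem 3).
- **We treat dips of any length.** Consider two prices, time-invariant demand with nonnegative terms and margins, and fading multiplicative dips. If the dip takes back at most a fraction $\theta$ of each profitable promotion's gain, we obtain $(1-\theta)/32$ of the optimal lift (Theorem 4).

### 1.2. Literature Review

**1.2.1. Promotion Optimization.** Cohen et al. (2017) study one item, and CKP introduce the model used here. The performance bound of CKP concerns total profit and presupposes an optimal solution of the integer program. He and Tawarmalani (2024) extend LP exactness for substitutes to general price ladders in certain demand models, again without business rules.

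**1.2.2. Scheduling and Replenishment.** Minimum spacing has been studied with additive rewards (Basu et al. 2019) and submodular rewards (Papadigenopoulos and Caramanis 2021), where the aim is to keep items apart. Our rewards are supermodular. Coordination through nested schedules is familiar from inventory theory (Roundy 1985). Bosman and Olver (2020) merge fractional solutions over dyadic blocks of time in a covering problem. Lemma 5 below also merges over such blocks, but it must respect hard limits for every item.

**1.2.3. Sequences of Points.** The logarithmic point sequence behind our explicit calendar is due to de Bruijn and Erdős (1949), as is the constant $\ln 4$ for its smallest gap. Chen et al. (2017) study the related online dispersion problem. The same constant arises from randomized rounding to powers of two in Matuschke et al. (2018). Our exact gap needs two variants of these ideas: a lower bound that holds on average over scales, and a random sequence with no loss for small numbers of points.

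**1.2.4. Structure of the Paper.** Section 2 gives the model, Section 3 the results, and Section 4 their implications. Section 5 concludes. The longer proofs are in the appendix.

## 2. Problem Formulation

There are $N$ items and $T\ge2$ weeks, and we write $[n]=\{1,\dots,n\}$. Item $i$ has unit cost $c_t^i$ and a finite ladder of prices. A discount depth $k^i=0$ means the regular price, and larger depths mean lower prices. Prices are regular outside the horizon. Dips that fall after week $T$ are charged to the plan.

### 2.1. Assumptions

**Assumption 1.** *The demand of item $i$ is*
$$d_t^i=h_t^i(p_t^i,\dots,p_{t-M^i}^i)+\sum_{j\ne i}H_t^{ji}(p_t^j),$$
*where every $H_t^{ji}$ is nondecreasing.*

**Assumption 2.** *The memory $M^i$ is at most the no-touch period $S^i$.*

Both assumptions hold throughout, except that Section 3.3 drops Assumption 2. CKP observe that *App*(2) is exact under these assumptions.

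### 2.2. Business Rules

**2.2.1. Self-Business Rules.** Item $i$ may be promoted at most $L_i\ge1$ times. Any two of its promotions must be at least $\tau_i=S^i+1$ weeks apart.

**2.2.2. Cross-Item Business Rules.** We allow price orderings $p_t^i\le p_t^j$ that the regular prices satisfy. We also allow requirements that two items be promoted in the same weeks. The permitted depth vectors then form a set $\mathcal D\ni0$ closed under the coordinatewise maximum $\vee$ and minimum $\wedge$.

We exclude category-wide caps and no-touch rules across items. With a category-wide cap, the one-week problem already contains densest $k$-subgraph, by Lemma A.1.

### 2.3. The Lift and Its Relaxation

Let $f_t(k)$ be the lift from using depths $k$ in week $t$ and regular prices in all other weeks. By Assumption 2, no term $h_t^i$ involves two promotions. Hence a feasible plan $(k_t)$ has lift $\sum_t f_t(k_t)$. Let OPT be the largest lift.

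A function $f$ is *supermodular* if $f(k)+f(k')\le f(k\vee k')+f(k\wedge k')$. Each term $(p^i-c_t^i)H_t^{ji}(p^j)$ has nonnegative mixed differences, and the other terms involve one item each. Thus $f_t$ is supermodular. Define
$$V_t(E)=\max\{f_t(k):k\in\mathcal D,\ k^i=0\text{ for }i\notin E\}.$$
This is the best lift in week $t$ if only the items in $E$ may be promoted. It is nondecreasing and $V_t(\emptyset)=0$. Applying supermodularity to two maximizers shows that $V_t$ is supermodular. It can be evaluated in polynomial time (Grötschel et al. 1988).

It therefore suffices to *offer* each item a set of weeks that obeys its self-business rules. Each week is then optimized separately over the items offered that week.

For a set function $V$ with $V(\emptyset)=0$ and a vector $z\ge0$, let
$$\hat V(z)=\int_0^\infty V(\{i:z_i\ge u\})\,du .$$
Our benchmark is
$$\mathrm{LP}=\max_{x\ge0}\ \sum_t\hat V_t(x_t)\quad\text{s.t.}\quad\sum_tx_{it}\le L_i,\qquad\sum_{t\in I}x_{it}\le1,\tag{1}$$
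where $I$ ranges over intervals of at most $\tau_i$ weeks.

**Lemma 1** (Lovász 1983). *Let $V$ be supermodular with $V(\emptyset)=0$. Then $\hat V$ is concave and positively homogeneous, so $\hat V(z)+\hat V(z')\le\hat V(z+z')$. Every random set $A$ with $\Pr(i\in A)=z_i$ satisfies $\mathbb E V(A)\le\hat V(z)$.*

Thus (1) lets each week randomize its prices and imposes the self-business rules in expectation. In particular, $\mathrm{OPT}\le\mathrm{LP}$. With two prices and no cross-item rules, its value is that of the LP relaxation of *App*(2), less the profit of never promoting. It is solvable in polynomial time by the ellipsoid method.

## 3. Solution Approach

### 3.1. Integrality Gap Without Seasonality

Suppose that $f_t=f$ for all $t$, as holds when demand and costs are time invariant. The *capacity* of item $i$ is $n_i=\min\{L_i,\lceil T/\tau_i\rceil\}$.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that $f_t=f$ for all $t$.*

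*(a) $\mathrm{OPT}\ge\mathrm{LP}/\ln4$.*

*(b) If all capacities are at least $n$, one can compute in polynomial time a plan with lift at least*
$$\max\Big\{\frac23,\ \frac1{\ln4}-\frac1{2n}\Big\}\,\mathrm{LP}.$$

*(c) For every $n$ and $\varepsilon>0$, some such instance with two prices, only self-business rules, and all capacities at least $n$ has $0<\mathrm{OPT}\le(1/\ln4+\varepsilon)\mathrm{LP}$.*

The proof uses two lemmas. The first shows that nested offers make the lift linear.

**Lemma 2.** *Let $V$ be nondecreasing with $V(\emptyset)=0$, and let $z\ge0$. There are $y_i\ge0$ with sum $V([N])$ such that $\hat V(z)=\sum_iy_iz_i$ and*
$$\sum_tV(\{i:t\in W_i\})=\sum_iy_i|W_i|$$
*for all sets of weeks $W_i$ such that $z_i\ge z_j$ implies $W_i\supseteq W_j$.*

**Proof.** Number the items so that $z_1\ge\dots\ge z_N$, and put $y_i=V([i])-V([i-1])$. Every set that appears is a prefix $[i]$, and its value is $y_1+\dots+y_i$. ∎

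For $2\le n\le T$, let $d_n=\lfloor(T-1)/(n-1)\rfloor$. A *calendar* is a chain $A_1\subseteq\dots\subseteq A_T\subseteq[T]$ in which $|A_n|\le n$ and the weeks of $A_n$ are at least $d_n$ apart. Since $(n_i-1)\tau_i\le T-1$, item $i$ may be offered $A_n$ for any $n\le n_i$.

**Lemma 3.** *(a) There is a random calendar with $\mathbb E|A_n|\ge n/\ln4$ for all $n$.*

*(b) There is a calendar, computable in polynomial time, with $A_1=\{1\}$ and $|A_n|\ge\max\{2n/3,\ n/\ln4-1/2\}$ for all $n$.*

We call the calendar in (b) the *logarithmic calendar*.

**Proof of Theorem 1(a) and (b).** Write $V=V_t$. Every feasible $x$ in (1) has $\sum_tx_{it}\le n_i$. Lemmas 1 and 2 give
$$\mathrm{LP}\le\hat V(n_1,\dots,n_N)=\sum_iy_in_i .$$
Offering $A_{n_i}$ to item $i$ earns $\sum_iy_i|A_{n_i}|$. Both claims now follow from Lemma 3. ∎

### 3.2. Rounding Schemes for Seasonal Demand

An instance has a *common index* if $f_t=s_tf$ for given numbers $s_t\ge0$. This holds when costs are constant, there are no dips, and a traffic index multiplies all demand. It also allows dips that are proportional to the index of the promotion week. It need not hold for dips that scale with the index of later weeks.

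**Theorem 2.** *Under Assumptions 1 and 2 and a common index, one can compute in polynomial time a plan with lift at least $\mathrm{LP}/12$.*

Our tools need only a weaker condition. An instance has a *common ranking* if it comes with a total order on the weeks such that, whenever $t$ is better than $t'$,
$$V_t(A)+V_{t'}(B)\le V_t(A\cup B)+V_{t'}(A\cap B)\quad\text{for all }A,B.\tag{2}$$
A common index gives a common ranking, by sorting the $s_t$.

Condition (2) also holds if $f_t-f_{t'}$ is nondecreasing in the depths, because then
$$f_t(k\vee k')-f_t(k)\ge f_{t'}(k\vee k')-f_{t'}(k)\ge f_{t'}(k')-f_{t'}(k\wedge k').$$
An example is CKP's log-log model with intercepts $a^is_t$, constant costs and cross-item coefficients, and no dips, provided that deeper discounts raise each item's own profit term.

**Lemma 4 (Exchange).** *Under a common ranking, let $t$ be better than $t'$ and let $z,z'\in[0,\lambda]^N$, where $\lambda>0$. Then*
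$$\hat V_t(z)+\hat V_{t'}(z')\le\hat V_t\big((z+z')\wedge\lambda\big)+\hat V_{t'}\big((z+z'-\lambda)^+\big).$$

**Proof.** Draw $U$ uniformly from $(0,\lambda)$. Let $A=\{i:z_i\ge U\}$ and $B=\{i:z_i'\ge\lambda-U\}$. Item $i$ lies in $A\cup B$ with probability $\min\{z_i+z_i',\lambda\}/\lambda$, and in $A\cap B$ with probability $(z_i+z_i'-\lambda)^+/\lambda$. Take expectations in (2), apply Lemma 1, and multiply by $\lambda$. ∎

An exchange preserves each item's total mass. We use exchanges to remove the no-touch rules.

Play a knockout tournament on the weeks, in calendar order. In each dyadic block of $2^\ell$ weeks, the best week of the left half meets the best week of the right half, and the better one advances. If a half lies beyond the horizon, there is no match. A week that loses in a block of length $2^\ell$ has *level* $\ell(t)=\ell$. The champion has level $\infty$.

Week $t$ *admits* item $i$ if $\tau_i<2^{\ell(t)}$. A matrix $x\in[0,1]^{N\times T}$ is *admissible* if $\sum_tx_{it}\le L_i$ for every $i$, and $x_{it}>0$ only when $t$ admits $i$. Its *value* is $\sum_t\hat V_t(x_t)$.

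**Lemma 5.** *Under a common ranking, the following can be computed in polynomial time:*

*(a) an admissible matrix of value at least $\mathrm{LP}$;*

*(b) from any admissible 0–1 matrix of value $W$, a feasible plan with lift at least $W/5$.*

**Proof.** (a) Start from an optimal solution of (1). At each match, from small blocks to large, apply Lemma 4 with $\lambda=1$ to the winner and the loser. The value does not decrease, and the budgets remain satisfied.

Suppose that the loser in a block of length $2^\ell$ retains positive mass of item $i$. Then the original mass of $i$ in that block exceeded one. The constraints of (1) force $\tau_i<2^\ell$.

(b) Say that $t$ and $t'$ *conflict* if $|t-t'|<2^{\min\{\ell(t),\ell(t')\}}$. Color the weeks greedily in order of nonincreasing level, giving conflicting weeks different colors.

When a week $t$ of finite level $\ell$ is colored, $t$ and all previously colored weeks are winners of distinct blocks of length $2^{\ell-1}$. Those that conflict with $t$ lie in the two blocks before or the two blocks after the block of $t$. Hence five colors suffice.

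Two weeks of the same color that both admit $i$ are more than $\tau_i$ apart. Each color class therefore gives a feasible plan, and we keep the best one. ∎

**Proof of Theorem 2.** Write $V_t=s_tV$, and take $x$ from Lemma 5(a). Ignore weeks with $s_t=0$. Partition the others into classes of the form $\{t:\bar s/2<s_t\le\bar s\}$, where $\bar s=s_{\max},s_{\max}/2,\dots$.

Fix a class and list its weeks $t_1,t_2,\dots$ by nonincreasing level. Let $z$ be the sum of their vectors $x_t$. Assign to week $t_n$ the set $E_n=\{i:z_i\ge n\}$.

The weeks of the class that admit $i$ form a prefix of the list. That prefix carries mass $z_i$, so it has at least $z_i$ weeks. Item $i$ is assigned to the first $\lfloor z_i\rfloor$ of them. Doing this in every class thus gives an admissible 0–1 matrix. Call its value $W$.

By Lemma 1 and monotonicity, the value of $x$ on the class is at most
$$\bar s\,\hat V(z)\le\bar s\,V([N])+\bar s\sum_{n\ge1}V(E_n)\le\bar s\,V([N])+2\sum_{n}V_{t_n}(E_n).$$
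Summing over classes gives $\mathrm{LP}\le2s_{\max}V([N])+2W$. Using only the best week earns $s_{\max}V([N])$, and Lemma 5(b) earns $W/5$. The better of these two plans earns at least $\mathrm{LP}/12$. ∎

With only a common ranking, the gap is no longer bounded, although it grows very slowly. Here $\log^*$ denotes the iterated logarithm.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and there is a common ranking. Let $J=\max\{1,\lceil\log_2\log_2T\rceil\}$.*

*(a) One can compute in polynomial time a plan with lift at least $\mathrm{LP}/(15\lceil\sqrt J\,\rceil)$.*

*(b) For infinitely many $T$, some such instance with two prices and only self-business rules has $\mathrm{LP}/\mathrm{OPT}=\Omega(\log^*T)$.*

### 3.3. Performance Bound for Long Dips

We now drop Assumption 2, so promotions of the same item can interfere. Consider the time-invariant version of CKP's multiplicative model,
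$$d_t^i=\varphi^i(p_t^i)\prod_{m=1}^{M^i}g_m^i(p_{t-m}^i)+\sum_{j\ne i}H^{ji}(p_t^j).\tag{3}$$

**Assumption 3.** *Demand is given by (3), with $\varphi^i\ge0$ and with $H^{ji}$ nonnegative and nondecreasing. Each item has two prices, both at least its constant cost. The factors $g_m^i$ equal one at the regular price and satisfy $0<g_1^i\le\dots\le g_{M^i}^i\le1$ at the promotion price. Only self-business rules apply.*

Let $F_0^i$ and $F_1^i$ be the values of $(p-c^i)\varphi^i(p)$ at the regular and the promotion price. An isolated promotion has *bump* $B_i=F_1^i-F_0^i$ and *dip* $D_i=F_0^i\sum_m(1-g_m^i)$.

**Theorem 4.** *Under Assumption 3, let $\theta\in[0,1)$ and suppose that every item has $D_i\le\theta B_i$ or $D_i\ge B_i$. One can compute in polynomial time a plan with at least $(1-\theta)/32$ of the optimal Multi-POP lift.*

This guarantee concerns the true objective, and it does not depend on the memory lengths.

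### 3.4. Limits of Approximation

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Unless P = NP, the lift has no polynomial-time approximation scheme, even when $T=31$ and $f_t=f$ for all $t$.*

*(b) Suppose that the weeks are given in $R$ groups, each with a common index. Then the lift can be approximated within a factor $12R$ in polynomial time. For every fixed $R\ge5$, approximating it within $R/4$ is NP-hard.*

*Both hardness statements hold with two prices, no dips, and only self-business rules.*

## 4. Insights

### 4.1. One Calendar for the Category

Without seasonality, the dates of promotions can be fixed before demand is estimated. For $T=52$, the logarithmic calendar orders the weeks as
$$1,\ 52,\ 30,\ 17,\ 42,\ 9,\ 24,\ \dots$$
An item with capacity five is offered the first four weeks, and an item with capacity nine the first seven. Demand data are needed only to choose the discounts within each week.

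### 4.2. Long Seasons

The hard instances of Theorem 5(b) change from one week to the next. If demand changes only occasionally, each season costs a bounded number of weeks of lift, however much the items disagree about the seasons.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that the horizon consists of intervals on each of which $f_t$ is constant. Let $v_r$ be the best one-week lift in interval $r$. One can compute in polynomial time a plan with lift at least $\mathrm{LP}/\ln4-\frac94\sum_rv_r$.*

**Proof.** Solve (1), and let $z_i$ be the mass of item $i$ in interval $r$. Use the logarithmic calendar of that interval, with $A_0=\emptyset$. Offer item $i$ the set $A_{\lfloor z_i\rfloor}$ without the interval's first week.

The budgets hold. The offered weeks are at least $\tau_i$ apart and at least $\tau_i$ after that first week, so the no-touch rules hold across intervals as well. The offer has at least $(z_i-1)/\ln4-3/2\ge z_i/\ln4-9/4$ weeks. Apply Lemmas 1 and 2 in each interval. ∎

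## 5. Conclusions

For substitutes whose dips end within the no-touch period, per-item business rules make promotion planning hard. Yet a constant share of the lift remains attainable whenever the category follows one seasonal index. Without seasonality, the price of integrality is exactly $\ln4$.

Several questions remain. The constants in Theorems 2–4 have not been optimized, and the bounds in Theorem 3 do not match. Theorems 1(c) and 3(b) limit the relaxation (1), so a stronger relaxation might do better. We have also not treated long dips together with seasonality or with more than two prices.

## Appendix. Proofs

All lower bounds use one construction.

**Lemma A.1.** *Let $f_t(x)=\sum_i\mu_{it}x_i+\sum_{i<j}b_{ij}x_ix_j$ for $x\in\{0,1\}^N$, with $b_{ij}=b_{ji}\ge0$. These are the lift functions of a two-price instance that satisfies Assumption 1 and has no dips, positive margins, and positive demand decreasing in the own price.*

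**Proof.** Give item $i$ cost $1$, price $3-x_i$, and demand $C+\beta_{it}x_i-\frac12\sum_{j\ne i}b_{ij}x_j$. Since $x_i^2=x_i$, the lift is
$$\sum_i\Big(\beta_{it}-C-\sum_{j\ne i}b_{ij}\Big)x_i+\sum_{i<j}b_{ij}x_ix_j .$$
Take $\beta_{it}=\mu_{it}+C+\sum_{j\ne i}b_{ij}$ with $C$ large. ∎

We describe instances by *rewards* $u_{it}\ge0$ and relations "$i$ *requires* $j$". They stand for
$$f_t(x)=\sum_iu_{it}x_i-P\sum_{i\text{ requires }j}x_i(1-x_j),\qquad P>\max_t\sum_iu_{it}.$$
A week that violates a requirement has negative lift and can be emptied. Hence OPT is the largest total reward of a *valid* plan, meaning a feasible plan that meets all requirements.

If $x$ is feasible in (1) and $x_{it}\le x_{jt}$ whenever $i$ requires $j$, then its level sets meet all requirements. So $\mathrm{LP}\ge\sum_{i,t}u_{it}x_{it}$. Unless stated otherwise, an item has reward $0$, spacing $\tau_i=1$, and budget $L_i=T$.

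### Proof of Lemma 3

It suffices to build nested sets $P_n\subseteq[0,1]$ with $P_1=\{0\}$ and with gaps at least $1/(n-1)$ for $n\ge2$. Such a set has at most $n$ points. The map $p\mapsto1+\lfloor(T-1)p\rfloor$ sends its points to weeks at least $d_n\ge1$ apart.

**Part (b).** Let $Q_m$ consist of the point $1$ and the fractional parts of $\log_2j$ for $m\le j\le2m-1$. These sets contain $0$. They are nested, because $\log_2m$ and $\log_22m$ have the same fractional part. The set $Q_m$ has $m+1$ points, and its gaps are $\log_2\frac{j+1}j$ for $m\le j\le2m-1$.

For $n\ge2$, take $P_n=Q_m$ with the largest $m$ satisfying $\log_2\frac{2m}{2m-1}\ge\frac1{n-1}$. That is,
$$m=\Big\lfloor\frac1{2(1-2^{-1/(n-1)})}\Big\rfloor .$$
The inequality $1/(1-e^{-u})\ge1/u+1/2$ for $u>0$ gives
$$|P_n|>\frac{n-1}{\ln4}+\frac14>\frac n{\ln4}-\frac12 .$$
The last expression is at least $2n/3$ for $n\ge10$. For $n=1,\dots,9$, the sizes are $1,2,2,3,4,4,5,6,7$, and these satisfy both bounds. All floors can be computed by comparing integer powers of polynomial length.

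**Part (a).** We use a theorem of Wang and Wang (2011). Suppose that a distribution has a decreasing density on $[a,b]$ and mean at least $a+(b-a)/3$. Then there are three random variables, each with this distribution, whose sum is constant.

Put $\alpha=1/(3\ln4)$. The density $2\alpha/x^2$ on $[\alpha,2\alpha]$ has mean $\alpha\ln4=1/3$, and $\ln4\ge4/3$. We obtain $X_1,X_2,X_3$ with this density and with sum one.

Define a splitting rule for an interval $I$. Lay out three pieces of lengths $X_j|I|$, with the longest first. For a threshold $\delta\le|I|$:

- use the first cut if both sides have length at least $\delta$;
- if all three pieces have length at least $\delta$, use both cuts, and bisect each piece repeatedly for as long as the parts have length at least $\delta$.

Cuts only accumulate as $\delta$ decreases. Let $\gamma(\sigma)$ be the expected number of parts when $|I|/\delta=\sigma$.

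Clearly $\gamma(\sigma)\ge1$. For $\sigma\ge3$ we have $\gamma(\sigma)\ge2$, since the longest piece is between one third and one half of $I$. A union bound gives
$$\gamma(4)\ge3-3\Pr(X_1<1/4)=24\alpha-3>2.77 .$$
For $\sigma\ge1/\alpha\approx4.16$, every piece is long enough. Substituting $u=\log_2(\sigma x)$ gives
$$\gamma(\sigma)=3\int_\alpha^{2\alpha}2^{\lfloor\log_2\sigma x\rfloor}\frac{2\alpha}{x^2}\,dx=6\alpha\sigma\ln2\int_0^12^{-u}\,du=\frac\sigma{\ln4}.$$

For $n\ge2$, let $P_n$ consist of $0$, $1$, and the cuts at threshold $1/(n-1)$ in the following experiment, performed once for all $n$. With probability $5/6$, apply the rule to $[0,1]$. Otherwise, cut at $1/2$ as soon as $n\ge3$ and apply the rule to each half.

Then $|P_1|=1$, $|P_2|=2$, and for $n\ge3$,
$$\mathbb E|P_n|=1+\tfrac56\gamma(n-1)+\tfrac13\gamma\big(\tfrac{n-1}2\big).$$
For $n\ge10$, this equals $1+(n-1)/\ln4>n/\ln4$. The remaining cases follow from the bounds above:

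| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| Expected size is at least | 2.166 | 3 | 3.64 | 4.338 | 5.27 | 5.87 | 6.73 |
| $n/\ln4$ is at most | 2.165 | 2.89 | 3.61 | 4.329 | 5.05 | 5.78 | 6.50 |

∎

### Proof of Theorem 1(c)

Take items $i=1,\dots,\lfloor T/n\rfloor$ with $\tau_i=i$ and reward one in every week. Each item $i>1$ requires item $i-1$. All capacities are at least $n$. The solution $x_{it}=1/i$ shows that $\mathrm{LP}\ge T\ln(T/n)$.

In a valid plan, week $t$ promotes items $1,\dots,\kappa_t$ for some $\kappa_t\ge0$. Distinct weeks satisfy $|t-t'|\ge\min\{\kappa_t,\kappa_{t'}\}$. Insert the weeks with $\kappa_t>0$ on a line in order of nonincreasing $\kappa_t$. The first has $\kappa_t\le T$. For each later week, $\kappa_t$ is at most its distance to the nearest week already inserted.

Let $\Psi\ge0$ be the sum of $\frac g2\log_2g$ over the gaps $g$ between consecutive inserted weeks. There are two kinds of insertion.

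- An insertion outside the current range, at distance $g$, earns at most $g$ and raises $\Psi$ by at most $\frac g2\log_2T$. These distances sum to less than $T$.
- An insertion that splits a gap into $a$ and $b$ earns at most $\min\{a,b\}$. It lowers $\Psi$ by at least that amount, because the binary entropy of $p$ is at least $2\min\{p,1-p\}$.

Thus $\mathrm{OPT}\le2T+\frac T2\log_2T=2T+T\ln T/\ln4$. Let $T\to\infty$. ∎

### Proof of Theorem 3(a)

Take $x$ from Lemma 5(a). Say that $t$ is *above* $t'$ if $t$ is better and $\ell(t)\ge\ell(t')$. The champion is above every other week.

The *depth* of a week is the length of a longest chain above it. Give each week other than the champion a parent that is above it and has depth one less. Children of the same parent have equal depth, so none is above another. Listed from best to worst, they therefore have strictly increasing levels. In particular, a week has at most $\lceil\log_2T\rceil\le2^J$ children.

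**Step 1: Fill the parents.** Process the weeks by increasing depth. Exchange each week with its ancestors in turn, from the champion downward, using Lemma 4 with cap one.

Mass moves only to weeks of at least the same level, so $x$ stays admissible. A processed week keeps or receives mass of item $i$ only if all its ancestors are full in item $i$, and it never loses mass afterward. Put $E_u=\{i:x_{iu}=1\}$. At the end, $x_t$ is supported on $E_u$ whenever $u$ is the parent of $t$.

**Step 2: Merge the siblings.** Let $\lambda=\lceil\sqrt J\,\rceil$. Fix a parent $u$. Build a binary tree of height at most $J$ whose leaves are the children of $u$, from best to worst.

For a node $v$, let $x(v)$ be the sum of the vectors at its leaves, and let $c_v=x(v)\wedge\lambda$. For an internal node $v$ with left child $v'$ and right child $v''$, put
$$o_v=(c_{v'}+c_{v''}-\lambda)^+ ,$$
and let $t(v)$ be the first leaf of $v''$. Distinct internal nodes have distinct weeks $t(v)$.

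Apply Lemma 4 from the leaves upward, holding $c_v$ at the first leaf of $v$. The vector at the root is at most $\lambda$ and is supported on $E_u$. Also, (2) with $A=\emptyset$ gives $V_u\ge V_t$ for every child $t$. Hence
$$\sum_{t\text{ child of }u}\hat V_t(x_t)\le\lambda V_u(E_u)+\sum_v\hat V_{t(v)}(o_v).\tag{4}$$
Since $o_v\le\lambda$,
$$\hat V_{t(v)}(o_v)\le V_{t(v)}(\{i:o_{iv}>0\})+(\lambda-1)V_{t(v)}(\{i:o_{iv}\ge1\}).\tag{5}$$
If $o_{iv}>0$, then item $i$ has positive mass at a leaf of $v'$. That leaf has a lower level than $t(v)$, so $t(v)$ admits $i$. Moreover, $x_i(v)>\lambda$.

**Step 3: Round.** Consider the following 0–1 matrices, each formed over all parents at once.

1. All items in the champion week.
2. The set $E_u$ in each week $u$.
3. The set $\{i:o_{iv}\ge1\}$ in each week $t(v)$.
4. The set $\{i:o_{iv}>0\}$ in each week $t(v)$ whose node lies in one band of at most $\lambda$ consecutive layers of its binary tree. There is one matrix per band, and $\lceil J/\lambda\rceil$ bands cover all layers.

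All of them are admissible. For the third, exchanges preserve mass, so $\sum_vo_{iv}\le L_i$. For the fourth, the nodes in one layer have disjoint sets of leaves, so at most $L_i/\lambda$ of them have $x_i(v)>\lambda$.

Let $W$ be the largest value among these matrices. Sum (4) over all parents, use (5), and add the champion's term. This gives
$$\mathrm{LP}\le\big(1+\lambda+(\lambda-1)+\lceil J/\lambda\rceil\big)W\le3\lambda W .$$
Lemma 5(b) completes the proof. ∎

### Proof of Theorem 3(b)

Fix $k\ge3$ and put $M=k^3+1$. By Ramsey's theorem, there is an $n$ such that every $(k-1)$-coloring of the $k$-subsets of $[n]$ has a monochromatic set of size $k-2+2M$. One can take $n$ at most a tower of twos of height $O(k)$ (Erdős and Rado 1952). Let $T=2^n$, so that $k=\Omega(\log^*T)$.

**The instance.** For each $X=\{a_1<\dots<a_k\}\subseteq[n]$, create an item with spacing $2^{a_1}$. It has reward $w_X$ in weeks $2^1,\dots,2^{a_k}$ and zero otherwise. The weights $w_X\ge0$ sum to one and are chosen below.

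For each $3k$-subset $Y$ of $[n]$, create an item with budget $k$ that is required by every $X\subset Y$. Rank the weeks $2^1,\dots,2^n$ first, in that order, and all other weeks after them. Rewards are nonincreasing along this order, so it is a common ranking.

Give each item $X$ or $Y$ mass $1/3$ in every week $2^j$ with $j$ in its set. This is feasible in (1) and respects the requirements. Hence $\mathrm{LP}\ge k/3$.

**Integral plans.** For a valid plan, let $\nu(X)$ count the indices $j\in[a_1,a_k]$ such that $X$ is promoted in week $2^j$. The budgets give $\nu(X)\le k$. The spacing of $X$ allows at most one promotion before week $2^{a_1}$. The lift is therefore at most $1+\sum_Xw_X\nu(X)$.

We claim that no random valid plan has $\mathbb E\nu(X)\ge1$ for all $X$. By the minimax theorem, some rational choice of weights then gives $\mathrm{OPT}\le2$, and the gap is at least $k/6$.

Suppose that such a random plan exists. Then $\Pr(\nu(X)\ge1)\ge1/k$ for each $X$. So there is an $r\in[k-1]$ for which the event
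$$\text{“$X$ is promoted in a week $2^j$ with $a_r\le j\le a_{r+1}$”}$$
has probability at least $1/k^2$. Color $X$ by such an $r$, and take a monochromatic set of size $k-2+2M$ with color $r$.

Fix its first $r-1$ and last $k-r-1$ elements. Split the other elements into $M$ consecutive pairs. Adding one pair at a time to the fixed elements gives $M$ items $X$ with disjoint intervals $[a_r,a_{r+1}]$.

The expected number of their events that occur is at least $M/k^2>k$. Hence some valid plan realizes $k+1$ of them, in distinct weeks. The union $Y$ of these $k+1$ sets has $k-2+2(k+1)=3k$ elements. Item $Y$ must be promoted $k+1$ times, which exceeds its budget. ∎

### Proof of Theorem 4

Let $\chi(A)$ be the change in $\sum_i\sum_{j\ne i}(p^i-c^i)H^{ji}(p^j)$ when the set $A$ is promoted. By Assumption 3, $\chi$ is supermodular and nonincreasing. The lift of a plan is the sum of $\chi$ over its weeks, plus each item's *own lift* from the multiplicative term. Put $\eta=1-\theta$. Steps 1–3 concern one item and omit its index.

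**Step 1: The value of one promotion.** Let $a(m)=1-g_m$, with $g_m=1$ for $m>M$. The function $a$ is nonincreasing. The *load* of a promotion in week $t$ is $\Lambda=\sum a(t-t')$, summed over earlier promotions $t'$.

Add the promotions in chronological order. When the one in week $t$ is added, let $G(s)=\prod_{t'<t}g_{s-t'}$ for $s\ge t$, with the product over earlier promotions. The own lift rises by
$$\Delta=B\,G(t)-F_0\sum_ma(m)\,G(t+m).$$
Since $G(t)\le G(t+m)\le1$, we have $BG(t)-D\le\Delta\le(B-D)G(t)$.

An item with $D\ge B$ thus has nonpositive own lift. As $\chi$ is nonincreasing, we may keep such items at the regular price. For every other item, $u=B-D\ge\eta B>0$. Using $1-\Lambda\le G(t)\le e^{-\Lambda}$, we obtain
$$u(1-\Lambda/\eta)\le\Delta\le ue^{-\Lambda}.\tag{6}$$

**Step 2: Few promotions have a small load.** Put $\Lambda_1=0$ and $\Lambda_r=\sum_{k=1}^{r-1}a(kd_r)$ for $2\le r\le T$. This sequence is nondecreasing. We claim that, for $r\ge2$ and every integer $y\ge1$, at most $3y(r-1)$ promotions of any schedule have load below $y\Lambda_r$.

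Let $t_1<t_2<\cdots$ be the schedule, and set aside the first $y(r-1)$ indices. Call a later index $j$ *sparse* if $t_j-t_{j-yk}>kd_r$ for some $k\in[r-1]$. If $j$ is not sparse, its $k$th group of $y$ predecessors contributes at least $y\,a(kd_r)$ to its load. That load is then at least $y\Lambda_r$.

We count sparse indices by the usual greedy covering argument. Fix a residue class modulo $y$, and take its last sparse index $j$, with witness $k$. Mark $j,j-y,\dots,j-(k-1)y$, and repeat among the indices up to $j-ky$.

The intervals $(t_{j-ky},t_j]$ obtained in this way are disjoint, and each is longer than $d_r$ times its number of marks. The class therefore has at most $(T-1)/d_r\le2(r-1)$ sparse indices. Summing over the $y$ classes proves the claim.

It follows that the $j$th smallest load is at least
$$\Big\lfloor\frac{j-1}{3(r-1)}\Big\rfloor\Lambda_r.\tag{7}$$

**Step 3: A bound on the own lift.** Let $y=\lceil6/\eta\rceil$ and $q=3y\le21/\eta$. Define $v(n)=u(1-\Lambda_{\lceil n/q\rceil}/\eta)$ for $n\ge1$, and $v(0)=0$. We claim that a schedule with $n$ promotions has own lift at most $n'v(n')$ for some $n'\le n$. This is trivial for $n=0$. We use the inequality $1-e^{-\eta/2}\ge\eta/3$.

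*Case 1: $\Lambda_r\le\eta/2$ for $r=\lceil n/q\rceil$.* Take $n'=n$. If $r=1$, the claim follows from (6).

Otherwise, $n>3y(r-1)$. By (7), the average of $e^{-\Lambda}$ over the promotions is at most $\psi(\Lambda_r)$, where $\psi(s)=\frac1y\sum_{k=0}^{y-1}e^{-ks}$. The function $\psi$ is convex, $\psi(0)=1$, and $\psi(\eta/2)\le3/(y\eta)\le1/2$. Hence $\psi(\Lambda_r)\le1-\Lambda_r/\eta$, and (6) gives the claim.

*Case 2: $\Lambda_{\lceil n/q\rceil}>\eta/2$.* Let $r$ be the largest index with $\Lambda_r\le\eta/2$, and take $n'=qr<n$. Apply (7) with $r+1$ in place of $r$. By (6), the own lift is at most
$$\frac{3ru}{1-e^{-\eta/2}}\le\frac{9ru}\eta\le\frac{qru}2\le n'v(n').$$

**Step 4: The algorithm.** Over integer vectors with $0\le z_i\le n_i$, maximize
$$\Phi(z)=\sum_iz_iv_i(z_i)+\hat\chi(z),\qquad\hat\chi(z)=\sum_{m=1}^T\chi(\{i:z_i\ge m\}).$$
The function $\Phi$ is supermodular, so a maximizer $z^*$ can be found in polynomial time.

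If an optimal plan has promotion counts $z$, Lemma 1 bounds its cross-item terms by $\hat\chi(z)$. Lowering the counts as in Step 3 does not decrease $\hat\chi$. Thus $\Phi(z^*)$ is at least the optimal lift.

Define $f(A)=\sum_{i\in A}v_i(z_i^*)+\chi(A)$ and $V(E)=\max_{A\subseteq E}f(A)$. Then $\Phi(z^*)=\hat f(z^*)\le\hat V(z^*)$.

Offer item $i$ the set $A_{r_i}$ of the logarithmic calendar, where $r_i=\lceil z_i^*/q\rceil$ and $A_0=\emptyset$. In each week, promote a subset of the offered items that maximizes $f$. Every promotion of item $i$ has load at most $\Lambda_{r_i}$. By (6), it adds at least $v_i(z_i^*)$ to the own lift. By Lemmas 2 and 3(b), the true lift is at least
$$\frac2{3q}\hat V(z^*)\ge\frac\eta{32}\,\Phi(z^*).\qquad∎$$

### Proof of Theorem 5

**Part (a).** Minimum vertex cover on cubic graphs has no polynomial-time approximation scheme unless P = NP (Alimonti and Kann 2000). Discard the components equal to $K_4$. By Brooks' theorem, the remaining graph can be 3-colored in polynomial time.

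Let $T=31$. Make each vertex an item with reward one in every week and with spacing $15$, $10$, or $6$, according to its color. Its capacity $n_v$ is $3$, $4$, or $6$, and exactly one schedule attains it. That schedule consists of weeks $1$ and $31$ together with the interior weeks
$$\{16\},\qquad\{11,21\},\qquad\text{or}\qquad\{7,13,19,25\}.$$

For each edge $uv$, add an item with budget $n_u+n_v-3$ that both endpoints require. The two full schedules cover $n_u+n_v-2$ weeks. Hence, in a valid plan, the vertices promoted below capacity form a vertex cover. Conversely, given a cover, we get a valid plan by deleting one interior week from the schedule of each vertex in the cover.

Thus $\mathrm{OPT}=\sum_vn_v-\mathrm{vc}$, where $\mathrm{vc}$ is the size of a minimum cover. A cover of a cubic graph contains at least half the vertices, so $\sum_vn_v\le12\,\mathrm{vc}$. A plan with lift at least $(1-\varepsilon)\mathrm{OPT}$ therefore yields a cover of size at most $(1+11\varepsilon)\mathrm{vc}$.

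**Part (b).** For the upper bound, apply Theorem 2 to each group, with no promotions outside that group. The value LP is at most the sum of the $R$ restricted LP values, so the best of these plans earns at least $\mathrm{LP}/(12R)$.

For the lower bound, we use a consequence of the 2-to-2 games theorem (Khot et al. 2023). For every $\varepsilon>0$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size $(1-1/\sqrt2-\varepsilon)n$ from those with no independent set of size $\varepsilon n$.

Let $T=R$, with one week per group. For each vertex $v$ and week $t$, create an item $(v,t)$ with reward one in week $t$ only. For each edge $uv$ and each ordered pair of distinct weeks $t,t'$, create an item with budget one that is required by $(u,t)$ and $(v,t')$.

An independent set $I$ gives a valid plan with lift $R|I|$. Conversely, in any valid plan, the vertices rewarded in two or more weeks form an independent set. Indeed, two adjacent such vertices would be rewarded in some pair of distinct weeks, and the corresponding item would exceed its budget.

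The optimal lift is therefore at least $R(1-1/\sqrt2-\varepsilon)n$ in the first case and at most $(1+R\varepsilon)n$ in the second. For small $\varepsilon$, the ratio exceeds $R/4$. ∎
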